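# A Short Convergence Proof for ALI-G by Comparison with a Constant Learning-Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

ALI-G is a stochastic Polyak method for models that nearly interpolate their data. The main theorem of Berrada, Zisserman and Kumar bounds its error on convex Lipschitz losses in terms of the interpolation tolerance. We prove this theorem, with its exact constants, from one chain of four inequalities. The learning-rate of ALI-G maximizes a parabola over an interval, so the analysis may replace it by any constant in that interval. The resulting bound is linear in the loss and can be summed and averaged directly. The proof has no case distinction, no partition of the iterations, no squared losses and no Cauchy–Schwarz step. It applies unchanged to every maximal learning-rate, finite or infinite. The same chain also yields the guarantees for smooth and strongly convex losses.

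## 1 Introduction

Stochastic Gradient Descent (SGD) with a constant learning-rate is easy to analyze on convex problems. Each step decreases the squared distance to a solution by an amount that is linear in the current loss, and these amounts can be summed. The ALI-G algorithm of Berrada et al. (2020) seems to need more work, because its learning-rate depends on the sample, is damped by a constant $\delta$, and is clipped at a value $\eta$.

The existing arguments for this algorithm insert the formula of the learning-rate into the distance bound. An unclipped step then contributes a squared loss, while a clipped step contributes a loss. The two kinds of step are accounted for separately, and the squares must be converted back at the end.

We avoid this substitution. We use only that the learning-rate maximizes a certain parabola on $[0,\eta]$, and we evaluate the parabola at a constant $\lambda$ instead. The constant exists only in the analysis, so it can be chosen with hindsight. Both ingredients come from online learning: the treatment of $\delta$ is that of Crammer et al. (2006), and the comparison of a maximizer with a fixed feasible value follows Shalev-Shwartz and Singer (2007). Our contribution is to combine them into a shorter analysis of ALI-G.

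**Contributions.**

- We give a short proof of Theorem 1 of Berrada et al. (2020). It occupies Appendix A.1 and uses no auxiliary lemma.
- We obtain that theorem as printed, as a bound on the expected objective. The original appendix bounds the expected objective minus its minimum, which is weaker when interpolation is inexact.
- The same proof covers every $\eta\in(0,\infty]$, without the original condition $\eta>\varepsilon/\delta$.
- We derive the smooth and strongly convex guarantees from the same inequality.

## 2 The Algorithm

### 2.1 Problem Setting

**Loss Function.** Each sample $z\in\mathcal Z$ has a loss $\ell_z:\mathbb R^p\to[0,\infty)$. The objective $f(w)=\mathbb E_z[\ell_z(w)]$ is minimized over a closed convex set $\Omega$, with Euclidean projection $\Pi_\Omega$. We fix a minimizer $w_\star\in\Omega$ and write $f_\star=f(w_\star)$.

**Interpolation.** Throughout, $\varepsilon\ge0$ is a tolerance such that $\ell_z(w_\star)\le\varepsilon$ for all $z\in\mathcal Z$.

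### 2.2 The ALI-G Update

**Update.** The inputs are $w_0\in\Omega$, a constant $\delta>0$ and a maximal learning-rate $\eta\in(0,\infty]$. At step $t$, a sample $z_t$ is drawn independently of the past. Let $l_t=\ell_{z_t}(w_t)$, and let $g_t$ be a (sub)gradient of $\ell_{z_t}$ at $w_t$. ALI-G sets

$$
\gamma_t=\min\left\{\frac{l_t}{\|g_t\|^2+\delta},\ \eta\right\},
\qquad
w_{t+1}=\Pi_\Omega(w_t-\gamma_t g_t). \tag{1}
$$

The case $\eta=\infty$ is called ALI-G$^\infty$.

**Notation.** We write $r_t=\|w_t-w_\star\|$ and $\bar w_T=\frac1{T+1}\sum_{t=0}^T w_t$.

## 3 Justification and Analysis

### 3.1 Comparison with a Constant Learning-Rate

The learning-rate in (1) is the maximizer over $[0,\eta]$ of

$$
q_t(\gamma)=2\gamma\, l_t-\gamma^2\left(\|g_t\|^2+\delta\right). \tag{2}
$$

For a convex loss, a step of size $\gamma\geq 0$ decreases $r_t^2$ by at least $q_t(\gamma)-\varepsilon^2/\delta$. ALI-G therefore enjoys the decrease that this estimate guarantees for any learning-rate in $[0,\eta]$. Summing over the iterations gives the main result.

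**Theorem 1 (Convex and Lipschitz).** *Let every $\ell_z$ be convex and $C$-Lipschitz. For every real $\lambda$ with $0<\lambda\le\eta$, the iterates of ALI-G satisfy*

$$
\mathbb E[f(\bar w_T)]\le\frac1{2\lambda}\left(\frac{r_0^2}{T+1}+\frac{\varepsilon^2}{\delta}\right)+\frac\lambda2\,(C^2+\delta). \tag{3}
$$

*In particular, those of ALI-G$^\infty$ satisfy*

$$
\mathbb E[f(\bar w_T)]\le\frac{\|w_0-w_\star\|\sqrt{C^2+\delta}}{\sqrt{T+1}}+\varepsilon\sqrt{\frac{C^2}{\delta}+1}. \tag{4}
$$

Inequality (4) is Theorem 1 of Berrada et al. (2020). Inequality (3) has the shape of the usual bound for SGD with learning-rate $\lambda$, and it holds for all $\lambda\le\eta$ simultaneously.

### 3.2 Maximal Learning-Rate

Clipping restricts the range of $\lambda$. It can also reduce the price of inexact interpolation from $\varepsilon^2/\delta$ to

$$
\kappa=\max_{0\le\gamma\le\eta}\left(2\gamma\varepsilon-\delta\gamma^2\right).
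$$

We always have $\kappa\le\varepsilon^2/\delta$, and for finite $\eta$ we also have $\kappa\le2\eta\varepsilon$.

**Corollary 1.** *Under the assumptions of Theorem 1, let $A=\frac{r_0^2}{T+1}+\kappa$. For every $\eta\in(0,\infty]$,*

$$
\mathbb E[f(\bar w_T)]\le\frac{A}{2\eta}+\sqrt{(C^2+\delta)A}.
$$

The original appendix has separate Lipschitz results for large and small $\eta$. With $\kappa\le\varepsilon^2/\delta$, Corollary 1 implies the first and improves its denominator from $\eta-\varepsilon/\delta$ to $2\eta$. With $\kappa\le2\eta\varepsilon$, it implies the penultimate bound in the proof of the second. The last line of that proof replaces $\sqrt{2\eta\varepsilon}$ by $2\eta\varepsilon$, which appears to be a slip, and we do not claim that form.

### 3.3 Smooth Losses

Smoothness gives a different bound on $\|g_t\|^2$, and hence a different choice of $\lambda$.

**Theorem 2 (Convex and Smooth).** *Let every $\ell_z$ be convex and $\beta$-smooth, and let $\delta\ge2\beta\varepsilon$. Put $\lambda=\min\{\eta,\frac1{2\beta}\}$. Then*

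$$
\mathbb E[f(\bar w_T)]\le\frac{r_0^2}{\lambda(T+1)}+\frac{\delta}{2\beta}+\varepsilon.
$$

*If $f$ is also $\alpha$-strongly convex, then*

$$
\mathbb E[f(w_{T+1})]-f_\star\le\beta\, e^{-\alpha\lambda(T+1)/2}\,r_0^2+\frac\delta\alpha+\left(\frac{2\beta}{\alpha}+1\right)\varepsilon.
$$

Since $\varepsilon\le\delta/(2\beta)$ and $\alpha\le\beta$, this implies the four smooth and strongly convex theorems of the original appendix.

**Non-Convexity.** The second theorem of Berrada et al. (2020) concerns the Restricted Secant Inequality. Its original proof is already short. For completeness, Appendix B proves it by the standard contraction argument, for which we claim no novelty.

## 4 Related Work

**The Original Analysis.** Berrada et al. (2020) distinguish three cases at each step, according to whether $\gamma_t=\eta$ and to the sign of $l_t-\ell_{z_t}(w_\star)$. They then split the iterations into two sets, bounding a sum of excess losses on one and a sum of squared excess losses on the other. Cauchy–Schwarz lets them recombine the two.

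For $\delta=0$, a rescaling of the parabola (2) appears as the dual problem in their proximal interpretation, and again in Paren et al. (2022). The convergence proofs of Berrada et al. do not use it.

**Passive-Aggressive Algorithms.** The shortest earlier route to (4) that we know goes through Theorem 5 of Crammer et al. (2006). That result bounds the cumulative squared hinge loss of PA-II, whose learning-rate has the form used by ALI-G$^\infty$. Gower et al. (2022) identify this connection and extend the result to nonlinear convex models.

The first three lines of our chain (5) are the PA-II argument. That argument continues by substituting $q_t(\gamma_t)=l_t^2/(\|g_t\|^2+\delta)$, which is valid only for unclipped steps. It arrives at a bound on $\sum_t l_t^2$, from which (4) follows by Cauchy–Schwarz and averaging. Table 1 compares the three proofs.

| | Original proof | Passive-aggressive route | This work |
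|---|---|---|---|
| Range of $\eta$ | $\eta>\varepsilon/\delta$ | $\eta=\infty$ | all $\eta$ |
| Cases per step | three | one | one |
| Formula for $\gamma_t$ substituted | yes | yes | no |
| Quantities summed | excess losses and their squares | squared losses | losses |
| Cauchy–Schwarz over iterations | yes | yes | no |
| Quantity bounded | $\mathbb E f-f_\star$ | $\mathbb E f$ | $\mathbb E f$ |

*Table 1: Three analyses of ALI-G for convex Lipschitz losses.*

For $\eta=\infty$ alone, the saving over the passive-aggressive route is modest: the passage to squared losses and back is replaced by the choice of one scalar. The larger saving is that the clipped algorithm needs no further argument.

**Primal-Dual Online Learning.** Shalev-Shwartz and Singer (2007) measure progress by the increase of a dual objective. In their framework, an update that maximizes this increase inherits the guarantee of a fixed update. The last line of (5) applies this principle to (2).

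**Stochastic Polyak Step-Sizes.** It is classical that the step of Polyak (1969) optimizes a bound on the distance to a solution; see Garrigos and Gower (2023) for the stochastic version. Gower et al. (2025) analyze an idealized variant that knows every $\ell_z(w_\star)$. Loizou et al. (2021) and Orabona and D'Orazio (2025) study clipped steps with $\delta=0$. The Lipschitz bound in the latter work resembles Corollary 1 with $\kappa\le2\eta\varepsilon$, and diverges as $\eta\to\infty$ unless interpolation is exact.

**Comparisons with SGD.** Schaipp et al. (2026) use a model-based proximal inequality to show that the clipped step with $\delta=0$ satisfies the bound of SGD with learning-rate $\eta$. Their result needs no interpolation. Our comparison is with every $\lambda\le\eta$ and accounts for $\delta>0$, and both features are used to reach (4).

## 5 Discussion

The convex guarantees for ALI-G follow from one property of its learning-rate: it maximizes (2) on $[0,\eta]$. Each parameter has a clear role in the proof. The constant $\delta$ absorbs the interpolation error at a cost of $\varepsilon^2/\delta$ per step, $\eta$ determines which constant learning-rates are available for comparison, and the regularity of the losses determines which one to pick. Like the original analysis, ours does not cover the momentum variant used in experiments.

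## A Detailed Convex Results

### A.1 Lipschitz Convex Functions

**Proof of Theorem 1.** The concave parabola $q_t(\gamma)=2\gamma l_t-\gamma^2(\|g_t\|^2+\delta)$ has its vertex at $l_t/(\|g_t\|^2+\delta)\ge0$, so $\gamma_t$ maximizes it on $[0,\eta]$. Therefore

$$
\begin{aligned}
r_{t+1}^2-r_t^2
&\le-2\gamma_t\,g_t^\top(w_t-w_\star)+\gamma_t^2\|g_t\|^2
&&(\Pi_\Omega\text{ is non-expansive and fixes }w_\star)\\
&\le-2\gamma_t(l_t-\varepsilon)+\gamma_t^2\|g_t\|^2
&&(\text{convexity, and }\ell_{z_t}(w_\star)\le\varepsilon)\\
&\le-q_t(\gamma_t)+\varepsilon^2/\delta
&&(2\gamma_t\varepsilon-\delta\gamma_t^2\le\varepsilon^2/\delta)\\
&\le-q_t(\lambda)+\varepsilon^2/\delta
&&(\lambda\in[0,\eta]).
\end{aligned} \tag{5}
$$

Sum over $t=0,\dots,T$. The left side telescopes to at least $-r_0^2$, and $\|g_t\|\le C$, so

$$
\frac1{T+1}\sum_{t=0}^T l_t\le\frac1{2\lambda}\left(\frac{r_0^2}{T+1}+\frac{\varepsilon^2}{\delta}\right)+\frac\lambda2\,(C^2+\delta).
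$$

Since $z_t$ is independent of $w_t$, we have $\mathbb E[l_t]=\mathbb E[f(w_t)]$. Taking expectations and using the convexity of $f$ gives (3).

Now let $\eta=\infty$ and put $a=r_0/\sqrt{T+1}+\varepsilon/\sqrt\delta$. The right side of (3) is at most $\frac{a^2}{2\lambda}+\frac\lambda2(C^2+\delta)$. Taking $\lambda=a/\sqrt{C^2+\delta}$, or letting $\lambda\to0$ if $a=0$, gives the bound $a\sqrt{C^2+\delta}$. This is (4). ∎

### A.2 Arbitrary Maximal Learning-Rate

**Proof of Corollary 1.** In (5), the constant $\varepsilon^2/\delta$ serves only as an upper bound on $2\gamma_t\varepsilon-\delta\gamma_t^2$, so it can be replaced by $\kappa$. For convex losses and every real $\lambda\in(0,\eta]$, this gives

$$
r_{t+1}^2\le r_t^2-2\lambda l_t+\lambda^2\left(\|g_t\|^2+\delta\right)+\kappa. \tag{6}
$$

Summing and averaging as in A.1 yields $\mathbb E[f(\bar w_T)]\le\frac A{2\lambda}+\frac\lambda2(C^2+\delta)$. If $A=0$, let $\lambda\to0$. Otherwise define $\lambda$ by

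$$
\frac1\lambda=\frac1\eta+\sqrt{\frac{C^2+\delta}{A}}.
$$

Then $\lambda\le\eta$. The first term equals $\frac A{2\eta}+\frac12\sqrt{(C^2+\delta)A}$, and the second is at most $\frac12\sqrt{(C^2+\delta)A}$. ∎

### A.3 Smooth and Strongly Convex Functions

A non-negative $\beta$-smooth function $\ell$, convex or not, satisfies

$$
0\le\ell\left(w-\tfrac1\beta\nabla\ell(w)\right)\le\ell(w)-\tfrac1{2\beta}\|\nabla\ell(w)\|^2.
$$

This is the standard bound

$$
\|\nabla\ell(w)\|^2\le2\beta\,\ell(w). \tag{7}
$$

**Proof of Theorem 2.** Put $b=\frac\delta{2\beta}+\varepsilon$. We first check that $\lambda^2\delta+\kappa\le\lambda b$.

- If $\lambda\ge\varepsilon/\delta$, then $\kappa\le\varepsilon^2/\delta\le\lambda\varepsilon$, while $\lambda^2\delta\le\lambda\delta/(2\beta)$.
- If $\lambda<\varepsilon/\delta$, then $\lambda=\eta$ because $\varepsilon/\delta\le1/(2\beta)$. The maximum defining $\kappa$ is attained at $\eta$, so $\lambda^2\delta+\kappa=2\lambda\varepsilon\le\lambda b$.

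By (7) and $\lambda\le1/(2\beta)$, we have $\lambda^2\|g_t\|^2\le\lambda l_t$. Hence (6) gives

$$
r_{t+1}^2\le r_t^2-\lambda l_t+\lambda b. \tag{8}
$$

Summing and averaging as in A.1 proves the first claim.

Now let $f$ be $\alpha$-strongly convex. Since $w_\star$ minimizes $f$ over $\Omega$ and $f_\star\ge0$, we have $f(w_t)\ge\frac\alpha2r_t^2$. Taking expectations in (8) gives

$$
\mathbb E[r_{t+1}^2]\le\left(1-\tfrac{\alpha\lambda}2\right)\mathbb E[r_t^2]+\lambda b.
$$

Here $0<\alpha\lambda/2\le1/4$, so iterating yields

$$
\mathbb E[r_{T+1}^2]\le e^{-\alpha\lambda(T+1)/2}\,r_0^2+\frac{2b}\alpha. \tag{9}
$$

Finally, smoothness, Young's inequality and (7) give, for all $z$ and $w$,

$$
\begin{aligned}
\ell_z(w)-\ell_z(w_\star)
&\le\nabla\ell_z(w_\star)^\top(w-w_\star)+\tfrac\beta2\|w-w_\star\|^2\\
&\le\tfrac1{2\beta}\|\nabla\ell_z(w_\star)\|^2+\beta\|w-w_\star\|^2\\
&\le\varepsilon+\beta\|w-w_\star\|^2.
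\end{aligned}
$$

Thus $f(w_{T+1})-f_\star\le\varepsilon+\beta r_{T+1}^2$, and (9) proves the second claim. ∎

## B Detailed Non-Convex Results

As in the original proof of this result, we take $\varepsilon=\delta=0$. No step is taken when $g_t=0$.

**Theorem 3 (Berrada et al., 2020, Theorem 2).** *Let $\Omega=\mathbb R^p$ and $\mu>0$. Let every $\ell_z$ be $\beta$-smooth, vanish at $w_\star$, and satisfy the Restricted Secant Inequality*

$$
\nabla\ell_z(w)^\top(w-w_\star)\ge\mu\|w-w_\star\|^2\quad\text{for all }w.
$$

*If $\frac1{2\beta}\le\eta\le\frac{2\mu}{\beta^2}$, then*

$$
f(w_{T+1})-f_\star\le\frac\beta2\exp\left(-\frac{(2\mu-\eta\beta^2)\,T}{2\beta}\right)r_0^2.
$$

**Proof.** Put $\rho=(2\mu-\eta\beta^2)/(2\beta)\ge0$. If $g_t=0$, the secant inequality forces $r_t=0$, and so $r_{t+1}=0$. Otherwise (7) gives $\frac1{2\beta}\le\gamma_t\le\eta$. Every $\ell_z$ is minimized at $w_\star$, so $\nabla\ell_z(w_\star)=0$ and $\|g_t\|\le\beta r_t$. Expanding the square gives

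$$
r_{t+1}^2\le\left(1-\gamma_t(2\mu-\gamma_t\beta^2)\right)r_t^2\le(1-\rho)\,r_t^2\le e^{-\rho}r_t^2.
$$

Hence $r_{T+1}^2\le e^{-\rho T}r_0^2$. Smoothness gives $f(w_{T+1})-f_\star\le\frac\beta2r_{T+1}^2$, which completes the proof. ∎
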